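# Following the History with an Imperfect Classifier: Exact Regret and the Constant 1/9

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow The History (FTH) adapts a classifier to a drifting label distribution by re-weighting it with a running estimate of the class frequencies. Its no-regret guarantee assumes *symmetric optimality*: under every fixed label distribution, the true frequencies are the best weights. We ask how much FTH can lose when this holds only approximately. We first identify the exact limit of its worst-case regret as a path integral of the per-class recalls, with no smoothness or calibration assumption. The limit is zero if and only if the classifier is canonically calibrated. We then compare it with the offline gap $\Gamma$, the largest excess error of the true weights under a fixed shift. For two classes, the worst limit is of order $\sqrt\Gamma$. For three or more, it need not vanish with $\Gamma$. For exactly three, its supremum tends to $1/9$ as $\Gamma\to0$.

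## 1 Introduction

When class frequencies change after training, the standard remedy is to multiply each predicted probability by the ratio of the new frequency to the old one [1, 2]. This is optimal for a calibrated model. Real models are only nearly calibrated, so it is natural to test the remedy on a hold-out set. A clinic separating three seasonal infections might, for instance, try every mixture of the three and confirm that the true frequencies are almost the best weights.

Wu, Guo, Su and Weinberger [3] use such a test to support their algorithm FTH for *online* label shift. Suppose that the best weights are always within distance $\delta$ of the true frequencies, and that the loss is $L$-Lipschitz in the weights. They bound the average regret of FTH after $T$ rounds by $3L\delta+O(L\sqrt{\ln T/T})$. This leaves open what the regret actually is, and whether passing the offline test is enough to make it small.

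We show that the test does not suffice, because it cannot see the *order* in which the classes arrive. The cumulative class counts trace a monotone path, and the accuracy of FTH is a line integral along it. This yields the exact limiting regret, which the finite-horizon regret exceeds by at most $O(1/\sqrt T)$. It also shows that exact symmetric optimality is equivalent to canonical calibration.

Our main result concerns classifiers that pass the offline test to arbitrary precision. With two classes, their limiting regret tends to zero. With three or more, a seasonal shift can still cost FTH eleven percentage points against the best fixed re-weighting. For three classes we prove that the constant $1/9$ is sharp. The extremal shift follows a hexagon, which solves an isoperimetric problem.

## 2 Problem Setting

We work in the framework of [3], with labels $\{1,\dots,M\}$ and probability simplex $\Delta$. A base classifier $f_0$, trained under the prior $q_0$, outputs probabilities $P_{f_0}(x)$. Its confusion matrix is $C[i,j]=\mathbb P(f_0(x)=j\mid y=i)$. We write $|n|=\sum_i n_i$, and we make two assumptions throughout.

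**Assumption 1 (Positivity).** All entries of $q_0$ and of $P_{f_0}(x)$ are positive.

**Assumption 2 (Confusion matrix).** $C$ is invertible and has positive entries.

**Re-weighting.** Define the score $s(x)\in\Delta$ by $s_i\propto P_{f_0}(x)[i]/q_0[i]$. Any $p\in\mathbb R^M$ with $|p|>0$ gives a classifier $g(x;p)=\arg\max_i p_is_i(x)$, with ties going to the smallest index. Its *recalls* are
$$a_i(p)=\mathbb P\big(g(x;p)=i\mid y=i\big).$$
Each $a_i$ is invariant under positive scaling, nondecreasing in $p_i$, and nonincreasing in the other coordinates. The 0-1 loss under the prior $q$ is $\ell(p;q)=1-\langle a(p),q\rangle$. The best fixed re-weighting has accuracy $V(q)$, where
$$V(n)=\sup_{p\in\Delta}\langle a(p),n\rangle,\qquad n\in\mathbb R^M .$$
The function $V$ is convex, nondecreasing, positively homogeneous and 1-Lipschitz in the $\ell_1$ norm.

**Offline label shift.** The *offline gap* is the most that the true weights can lose under a fixed shift:
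$$\Gamma=\sup_{q\in\Delta}\big[V(q)-\langle a(q),q\rangle\big].$$
Exact symmetric optimality [3, Assumption 4 with $\delta=0$] says that $q$ always minimizes $\ell(\cdot;q)$, that is, $\Gamma=0$. We call $f_0$ *calibrated* if $\mathbb P(y=i\mid P_{f_0}(x))=P_{f_0}(x)[i]$ almost surely under the training distribution, for all $i$.

**Online label shift.** Nature fixes $q_1,\dots,q_T\in\Delta$. Independently in each round, it draws $y_t\sim q_t$ and then $x_t$ from the training distribution of that class. The learner sees only $x_t$. FTH predicts $g(x_t;p_t)$, where $p_1=q_0$ and
$$p_{t+1}=\frac1t\sum_{k=1}^t\hat q_k,\qquad \hat q_k=(C^\top)^{-1}e_{f_0(x_k)} .$$
Here $|\hat q_k|=1$ and $\mathbb E[\hat q_k\mid y_k]=e_{y_k}$. The worst-case expected regret is
$$R_T=\sup_{q_1,\dots,q_T}\left\{\mathbb E\Big[\frac1T\sum_{t=1}^T\ell(p_t;q_t)\Big]-\inf_{p\in\Delta}\frac1T\sum_{t=1}^T\ell(p;q_t)\right\}.$$

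## 3 Reduction to Path Integrals

In this section we replace the online problem by a deterministic one. All proofs are in the appendix.

**The regret floor.** A *staircase* is a path made of finitely many segments, each in one of the directions $e_1,\dots,e_M$. It records the cumulative class counts of a stream. For a staircase $\gamma$ in $\mathbb R^M_+$, put $A(\gamma)=\int_\gamma\langle a(n),dn\rangle$. The *regret floor* of $f_0$ is
$$\rho=\sup\big\{V(q)-A(\gamma):\ q\in\Delta,\ \gamma\text{ a staircase from }0\text{ to }q\big\}\in[0,1].$$

**Theorem 1 (Exact regret of FTH).** *We have $\lim_{T\to\infty}R_T=\rho$. Moreover, $R_T\le\rho+c/\sqrt T$ for all $T$, where $c$ depends only on $C$.*

The loss may be discontinuous here, because the noise in $\hat q_t$ provides the necessary smoothing. Since $\rho$ is the actual limit, no valid regret bound has a smaller constant term.

**When the floor vanishes.** Calibration is well known to imply symmetric optimality. The converse also holds.

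**Theorem 2 (Characterization).** *Always $\Gamma\le\rho$. The following are equivalent: (i) $\rho=0$; (ii) $\Gamma=0$; (iii) $f_0$ is calibrated.*

The proof compares an outbreak of class $i$ followed by one of class $j$ with the same outbreaks in the opposite order. If the order never matters, the whole probability vector must be calibrated. No strictly weaker notion, such as confidence calibration, can therefore make FTH a no-regret algorithm.

## 4 The Price of Drift

Theorem 2 says that $\rho$ and $\Gamma$ vanish together. We now ask whether they are small together.

### 4.1 Case 1: Two Classes

**Theorem 3 (Square-root law).** *If $M=2$, then $\rho\le\Gamma+2\sqrt\Gamma$. There are binary instances with arbitrarily small $\Gamma>0$ and $\rho\ge\sqrt\Gamma/15$.*

So drift can turn a second-order cost of miscalibration into a first-order one, but the offline test remains a valid certificate.

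### 4.2 Case 2: Three or More Classes

With three classes, the normalized counts move in a plane and can travel in loops. The certificate then fails.

**Theorem 4 (Lower bound).** *Let $M\ge3$, $\alpha\in(0,1)$ and $\varepsilon>0$. Take any calibrated instance whose score has a positive density on the interior of $\Delta$ under every class. One can replace at most a fraction $\alpha$ of each class by new inputs, preserving Assumptions 1 and 2, so that:*

1. *$\Gamma\le\varepsilon$;*
2. *all $p,q\in\Delta$ with $\ell(p;q)\le\ell(q;q)$ satisfy $\|p-q\|_2\le\varepsilon$;*
3. *$P_{f_0}$ is uniformly within $\varepsilon$ of a calibrated predictor;*
4. *$\rho\ge\alpha/9-\varepsilon$.*

One admissible starting point is the Bayes posterior for unit-covariance Gaussians with well-separated, affinely independent means. Item 2 is symmetric optimality with $\delta=\varepsilon$. Thus the Lipschitz constant in [3] can be removed from the decaying term, by Theorem 1, but not from the term $3L\delta$.

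**The hexagonal shift.** The new inputs are near-ties among classes 1, 2 and 3. Each has a *tie point*, the weight vector at which the three classes score equally. The arriving classes cycle through six seasons,
$$\{1\},\ \{1,2\},\ \{2\},\ \{2,3\},\ \{3\},\ \{3,1\},$$
with durations approximately in the ratio $1:2:1:2:1:2$ and a slowly, geometrically growing period. The weights of FTH then circle a small hexagon.

We spread the tie points of each class over the three edges on which that class is out of season. The three recalls then sum to one for *every* weight vector, so near the uniform prior all fixed weights have accuracy about $1/3$. But in the three seasons in which a class arrives, its mean recalls are $0$, $1/6$ and $1/2$. The accuracy of FTH is their average, $2/9$.

For three classes, nothing is worse than this example.

**Theorem 5 (Sharp constant).** *For $M=3$,*
$$\lim_{\varepsilon\to0}\ \sup\{\rho:\ \Gamma\le\varepsilon\}=\frac19,$$
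*where the supremum is over all classifiers and class-conditional distributions.*

The upper bound has two ingredients. An isoperimetric inequality limits the loss on a loop when the recalls are smooth and the offline accuracy is nearly constant together with its derivatives. An induction on scales then removes the derivative condition. This step is needed because both the scores and the shift may have structure at arbitrarily many scales.

## 5 Related Work

Re-weighting and confusion-matrix estimation come from offline label shift [1, 2]. Alexandari et al. [4] showed the practical value of calibration there. Garg et al. [5] proved that calibration and an invertibility condition suffice for consistent maximum likelihood estimation of the prior, and gave a family of examples in which calibration is necessary. Theorem 2 concerns the 0-1 loss and applies to every classifier. In the online setting, Bai et al. [6] bound dynamic regret for convex losses. Baby et al. [7] dispense with convexity, but they compete with the weights $q_t$ themselves, so their benchmark absorbs the cost of miscalibration. The bound of [3] is the only earlier one we know for FTH with a miscalibrated classifier.

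For exact Bayes rules, FTH is a sequential compound decision procedure, as studied by Samuel [8] and Van Ryzin [9]. Van Ryzin obtained $O(1/\sqrt T)$ regret without artificial randomization. The calibrated case of Theorem 1, and the idea that estimation noise acts as a perturbation, should be credited to that work. The new content is the floor and its sharp relation to $\Gamma$.

The link between proper losses and subgradients is classical [10]. The lifting in the proof of Theorem 2 is borrowed from multivariate extreme value theory [11]. Cycling around a field with nonzero curl has recently been used to force linear regret on online gradient descent [12, 13]. In our setting, curl must be paid for with probability mass, and this constraint determines the constant $1/9$.

## 6 Conclusion

We determined the limiting worst-case regret of FTH and showed that it vanishes exactly for calibrated classifiers. Near-optimality under every fixed label shift certifies FTH for two classes, and fails to do so for any larger number. These are worst-case results, and we have not measured the floor of trained networks. For $M\ge4$, we prove only that the limit in Theorem 5 is at least $1/9$. Its value remains open.

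## A Proofs in Section 3

**Lemma 1.**

*(a) On a segment in $\mathbb R_+^M$ parallel to $e_i$, all but countably many points are continuity points of $a_i$, viewed as a function of all coordinates.*

*(b) For a staircase $\gamma$ and $n\in\mathbb R^M_+$, the coordinatewise maximum $\gamma\vee n$ satisfies $A(\gamma\vee n)\le A(\gamma)$.*

*(c) Let $v=e_i$ or $v=e_1-e_2$, and let $l\le1$. If the segment from $n$ to $n+lv$ lies in $\mathbb R_+^M$ and has $|\cdot|\le B$, then*
$$\Big|V(n+lv)-V(n)-\int_0^l\langle a(n+uv),v\rangle\,du\Big|\le2\sqrt{B\Gamma}.$$

*Proof.* (a) The function $a_i$ is continuous at $n\neq0$ unless the event $n_is_i=\max_{j\ne i}n_js_j$ has positive probability under class $i$. These events are disjoint for different values of $n_i$.

(b) The path $\gamma\vee n$ moves in direction $e_i$ only when $\gamma$ does and the two paths have the same $i$-th coordinate. Its other coordinates are at least those of $\gamma$, so its value of $a_i$ is no larger.

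(c) The function $\phi(u)=V(n+uv)$ is 1-Lipschitz on $\mathbb R$. With $d(u)=\langle a(n+uv),v\rangle$, the definitions of $V$ and $\Gamma$ give
$$\phi(u\pm h)\ge\phi(u)-B\Gamma\pm h\,d(u)\qquad(h>0).$$
Integrating over $[0,l]$ bounds the quantity in question by $h+B\Gamma/h$. Now optimize $h$. ∎

### Proof of Theorem 1

**Lower bound.** Fix a staircase $\gamma$ from $0$ to $q\in\Delta$, parametrized so that $|\gamma(u)|=u$. Let $q_t$ be its left derivative at $t/T$. Then $\sum_{k\le t}q_k=T\gamma(t/T)+O(1)$. By Chebyshev's inequality, $p_{\lceil uT\rceil}\to\gamma(u)/u$ in probability for each $u\in(0,1]$.

By Lemma 1(a) and dominated convergence, the expected average accuracy of FTH tends to $A(\gamma)$. The accuracy of the comparator tends to $V(q)$. Hence $\liminf R_T\ge\rho$.

**A potential.** For $n\in\mathbb R^M_+$, define
$$W(n)=\sup\{V(n')-\rho|n'|-A(\gamma):\ n'\ge n,\ \gamma\text{ a staircase from }n\text{ to }n'\}.$$
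Homogeneity gives $W(0)=0$, and the trivial staircase gives $W(n)\ge V(n)-\rho|n|$. For $h>0$,
$$-\rho h\le W(n+he_i)-W(n)\le h\,a_i(n+he_i).$$
The left inequality follows from Lemma 1(b), and the right one by prepending a segment. So $W$ is finite and 1-Lipschitz in $\ell_1$.

Extend $W$ to $\mathbb R^M$ by $W(n)=W(n^+)$, where $n^+$ is the positive part. Since $a(n)=a(n^+)$ whenever $|n|>0$,
$$W(n+e_i)-W(n)\le a_i(n+e_i)\qquad(|n|>0).\tag{1}$$

**Upper bound.** Condition on all labels. Implied constants below depend only on $C$. Put
$$n_t=\sum_{k\le t}e_{y_k},\qquad Z_t=\sum_{k\le t}(\hat q_k-e_{y_k}).$$
The summands of $Z_t$ are independent, bounded and centered, and they lie in $\mathbf 1^\perp$. By Assumption 2, their covariances are positive definite on $\mathbf 1^\perp$. So the covariance $\Sigma_t$ of $Z_t$ has eigenvalues $\Theta(t)$ on that space.

Let $G_t=\Sigma_t^{1/2}G$, where $G$ is a single standard Gaussian vector in $\mathbf 1^\perp$. For $t\ge1$ and $i=y_{t+1}$, we claim that
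$$\begin{aligned}\mathbb E\,a_i(n_t+Z_t)&\ge\mathbb E\,a_i(n_t+G_t)-O(t^{-1/2})\\&\ge\mathbb E\,a_i(n_{t+1}+G_t)-O(t^{-1/2})\\&\ge\mathbb E\,W(n_{t+1}+G_{t+1})-\mathbb E\,W(n_t+G_t)-O(t^{-1/2}).\end{aligned}$$

The first line uses Bentkus's theorem [14]. If independent centered vectors $X_k\in\mathbb R^d$ have a sum with invertible covariance $\Sigma$, then the sum and $N(0,\Sigma)$ assign probabilities to any convex set that differ by $O(d^{1/4}\sum_k\mathbb E\|\Sigma^{-1/2}X_k\|_2^3)$. We apply this for each $x$ to the convex set $\{z\in\mathbf 1^\perp:g(x;n_t+z)=i\}$, and average over $x$.

For the second line, scale invariance lets us replace $n_{t+1}+G_t$ by $\frac t{t+1}(n_{t+1}+G_t)$. This Gaussian lies in the same hyperplane as $n_t+G_t$. The two means differ by $O(1)$, and the covariances by a factor $1+O(1/t)$. Their KL divergence is therefore $O(1/t)$, and Pinsker's inequality applies.

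The third line follows from (1), the Lipschitz property of $W$, and
$$\|\Sigma_{t+1}^{1/2}-\Sigma_t^{1/2}\|_F\le\frac{\|\Sigma_{t+1}-\Sigma_t\|_F}{2\lambda_{\min}(\Sigma_t)^{1/2}}=O(t^{-1/2}).$$

Summing over $t$, the expected number of correct predictions is at least
$$W(n_T)-O(\sqrt T)\ge V(n_T)-\rho T-O(\sqrt T).$$
Finally, average over the labels and use $\mathbb E\,V(n_T)\ge V(\sum_tq_t)$. ∎

### Proof of Theorem 2

**The inequality $\Gamma\le\rho$.** Suppose that $a$ is continuous at $q$. Staircases approximating the segment from $0$ to $q$ have $A\to\langle a(q),q\rangle$, so the gap at $q$ is at most $\rho$.

For general $q$, take $q'_i\propto q_ie^{-\epsilon_i}$ with $0<\epsilon_1<\dots<\epsilon_M\to0$. Choose the $\epsilon_i$ so that no ratio $q'_i/q'_j$ of distinct nonzero coordinates is an atom of $s_j/s_i$. Then $a$ is continuous at $q'$. By the tie-breaking rule, $g(x;q')=g(x;q)$ eventually for each $x$, so $a(q')\to a(q)$. Hence $\Gamma\le\rho$, and (i) implies (ii).

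**The easy implications.** If $\Gamma=0$, Lemma 1(c) shows that $A(\gamma)$ equals the increment of $V$ along every staircase. So (ii) implies (i). If $f_0$ is calibrated, then $g(\cdot;q)$ is the Bayes rule based on $s$ under the prior $q$. So (iii) implies (ii).

**(ii) implies (iii).** Let $\mu_i$ be the law of $s$ under class $i$, and put $d\sigma_i=d\mu_i/s_i$. Fix $i\ne j$ and a positive vector $n$. Let $r(s)=\max_{k\ne i,j}n_ks_k$, with $r=0$ if $M=2$.

Start from $n$ with coordinates $i$ and $j$ set to zero. Raising first coordinate $i$ to $n_i$ and then coordinate $j$ to $n_j$ gives
$$A=\int(n_is_i-r)_+\,d\sigma_i+\int\big(n_js_j-\max(r,n_is_i)\big)_+\,d\sigma_j .$$
Since $\Gamma=0$, the opposite order gives the same value. All four integrals are finite, and subtracting yields
$$\int\varphi_n\,d\sigma_i=\int\varphi_n\,d\sigma_j,\qquad\varphi_n(s)=\big(\min(n_is_i,n_js_j)-r\big)_+ .$$

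Push $dt\otimes\sigma_i$ and $dt\otimes\sigma_j$ forward by $(t,s)\mapsto(t/s_k)_k$. This map is a homeomorphism from $(0,\infty)\times\operatorname{int}\Delta$ onto $(0,\infty)^M$. The last display says that the two image measures give the same finite mass to
$$\{z:\ z_i<n_i,\ z_j<n_j,\ z_k>n_k\text{ for }k\ne i,j\}.$$
These sets form a generating $\pi$-system, and a sequence of them increases to the whole space. So the image measures coincide, and $\sigma_i=\sigma_j$.

Thus all the $\sigma_i$ equal one measure $\sigma$. The training law of $(s,y=i)$ is $q_0[i]\,s_i\,\sigma(ds)$, so the posterior given $s$ is $P_{f_0}$. ∎

## B Proof in Section 4.1

**Upper bound in Theorem 3.** Write a staircase as $n=t\,(u,1-u)$, with $t\in(0,1]$ and $u=u(t)$. Regard $V$ and $a$ as functions of $u$ on $\Delta$, and put
$$v(u)=ua_1+(1-u)a_2,\qquad D(u)=V(u)-\int_0^u(a_1-a_2).$$
Along the staircase, $d(tV)-\langle a,dn\rangle=(V-v)\,dt+t\,dD$. Since $V-v\le\Gamma$, integration by parts gives
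$$V(q)-A(\gamma)\le\Gamma+D(u(1))-\int_0^1D(u(t))\,dt .$$
By Lemma 1(c), any two values of $D$ differ by at most $2\sqrt\Gamma$.

**Sharpness.** Take $q_0$ uniform and $0<\epsilon\le1/2$. Under each class, give the score of the wrong class the distribution function $F(u)=(1-\epsilon)(2u-u^2)+\epsilon u$. Then $a_1=F(u)$ and $a_2=F(1-u)$, and both assumptions hold.

Up to a term that does not depend on $p$, the accuracy of the weight $p$ under the prior $u$ is $-(1-\epsilon)(p-u)^2+\epsilon(2u-1)p$. Hence $\Gamma\le\epsilon^2/2$.

Follow the straight line from $0$ to $(\frac14,\frac14)$, and then the straight line to $q=(\frac34,\frac14)$. Since $a$ is continuous, this path can be approximated by staircases. The component $2u-u^2$ has zero offline gap, so it contributes nothing to $\langle a(q),q\rangle-A$. The linear component has accuracy $\frac58$ at $q$ and path integral $\frac34-\frac14\ln2$. Therefore
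$$\rho\ge\epsilon\left(\tfrac14\ln2-\tfrac18\right)\ge\sqrt\Gamma/15 .$$
Since $\rho>0$, Theorem 2 gives $\Gamma>0$. ∎

## C Proofs in Section 4.2

### C.1 Logarithmic coordinates

Let $\Pi=\mathbb R^3/\mathbb R\mathbf 1$, with norm $\|\theta\|=\max_i\theta_i-\min_i\theta_i$ and closed balls $B(\theta,r)$. Area and orientation refer to the coordinates $(u,v)=(\theta_1-\theta_3,\theta_2-\theta_3)$. Thus $\partial_1=\partial_u$, $\partial_2=\partial_v$ and $\partial_3=-\partial_u-\partial_v$. Put $\xi_k=\theta_{k+1}-\theta_{k+2}$, with indices modulo 3, so that $(\xi_1,\xi_2,\xi_3)=(v,-u,u-v)$.

A *field* is given by measures $\nu_1,\nu_2,\nu_3$ on $\Pi$ whose masses sum to at most 1. It defines
$$b_i(\theta)=\nu_i\{\zeta:\ \arg\max_j(\theta_j-\zeta_j)=i\},\qquad S=b_1+b_2+b_3,\qquad I(\gamma)=\int_\gamma\langle b,d\theta\rangle .$$
In the application, $\theta=\ln n$ and $\zeta=-\ln s$ is the tie point. A field is *smooth* if it is the convolution of a field with a smooth, compactly supported probability density.

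We write $\operatorname{len}\gamma$ for the $\ell_1$ length of a monotone path in $\mathbb R^3$. For a staircase, $I$ and $\operatorname{len}$ depend only on the projection to $\Pi$. A *loop* is a staircase with closed projection. Its endpoints differ by $\tau\mathbf 1$, where $\tau=\operatorname{len}\gamma/3$ is its *period*.

Note that $\langle b,d\theta\rangle=b_1du+b_2dv+S\,d\theta_3$. Suppose that $b$ is $C^1$ and that the projection of $\gamma$ is a simple closed curve bounding $\Omega$. Green's theorem gives
$$I(\gamma)=\int_\gamma S\,d\theta_3\mp\int_\Omega\omega,\qquad\omega=\partial_2b_1-\partial_1b_2,\tag{2}$$
with the upper sign for counterclockwise curves. Finally, for $\psi\in C_c^\infty(\Pi)$ define
$$J(\psi)=\int\max(0,-\partial_1\psi,\partial_2\psi).$$

### C.2 Proof of Theorem 4

**Prescribing the curl.** Given $\psi$ with $J(\psi)=1$, define
$$m_3=\max(0,-\partial_1\psi,\partial_2\psi),\qquad m_2=m_3+\partial_1\psi,\qquad m_1=m_3-\partial_2\psi .$$
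These are compactly supported Lipschitz probability densities. In this subsection only, we form $b$, $S$ and $I$ from these three measures, each of mass one.

Class 1 wins on the cone $\{\theta+xe_2+ye_3:x,y\ge0\}$, and class 2 wins on $\{\theta+xe_1+ye_3:x,y\ge0\}$. The integral of $\partial_2\psi$ over the first cone and that of $\partial_1\psi$ over the second both equal $-\int_0^\infty\psi(\theta+ye_3)\,dy$. The three winning cones partition $\Pi$ up to null sets, so $S\equiv\int m_3=1$. Also $m_1-m_2=\partial_3\psi$, so
$$\omega(\theta)=-\int_0^\infty(m_1-m_2)(\theta+ye_3)\,dy=\psi(\theta).$$

**The hexagon.** The ball $\Omega=B(0,1)$ is a hexagon of area 3. Its counterclockwise boundary lifts to the monotone path $\gamma_0$ with steps
$$e_1,\quad e_1+e_2,\quad e_2,\quad e_2+e_3,\quad e_3,\quad e_3+e_1,$$
which sum to $3\cdot\mathbf 1$.

Let $\psi_0$ be a mollification of $1_\Omega$. Jensen's inequality gives $J(\psi_0)\le\oint_{\partial\Omega}\max(0,du,dv)=3$. Take $\psi=\psi_0/J(\psi_0)$. If the mollifier is narrow enough, then $\int_\Omega\psi\ge1-\varepsilon$. By (2), $I(\gamma_0)\le2+\varepsilon$.

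**The new inputs.** Fix $\psi$ and let $\lambda\to0$. A new input of class $i\le3$ has score $s\propto e^{-\zeta}$, with
$$\zeta=(\lambda z_1,\lambda z_2,0,1/\lambda,\dots,1/\lambda),\qquad(z_1,z_2)\sim m_i .$$
A new input of class $k>3$ has $\zeta=-e_k/\lambda$.

Replace the same fraction $\alpha'$ of every class. The new confusion matrix has positive entries. Its determinant is a polynomial in $\alpha'$ that is nonzero at $0$. So we can choose $\alpha'\in[\alpha-\lambda,\alpha]$ for which Assumption 2 holds.

As $\lambda\to0$, the predictions on the new inputs converge uniformly. The limit is $q_0$ conditioned on $\{1,2,3\}$ for the first three classes, and $e_k$ for class $k>3$. The limiting predictor is calibrated, which proves item 3.

**The offline test.** Let $a'$ be the recalls on the new inputs. Since $S\equiv1$, we have $a_1'+a_2'+a_3'\le1$. Hence
$$\langle a'(p),q\rangle\le\max_{i\le3}q_i+\sum_{k>3}q_k\qquad\text{for all }p\in\Delta.$$
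The choice $p=q$ attains this bound up to $o(1)$, uniformly in $q$. Indeed, each class $k>3$ with $q_k>\lambda$ has recall one. If $\max_{i\le3}q_i>\lambda$, then the first three recalls sum to one, and only classes with $q_j\ge e^{-O(\lambda)}\max_{i\le3}q_i$ contribute to this sum. The original instance has zero gap, so item 1 follows.

The same bound shows that $\ell(p;q)\le\ell(q;q)$ forces $p$ to have excess loss $o(1)$ on the original instance. That excess loss is continuous on $\Delta\times\Delta$, because ties have probability zero. It is positive for $p\ne q$, because $g(\cdot;p)$ then differs from the unique Bayes decision on a nonempty open set of scores. Compactness gives item 2.

**The shift.** Repeat $\gamma_0$ backward forever to obtain a monotone path $\theta(t)$, $t\le0$. Put
$$n(t)=c\,(e^{\lambda\theta_1(t)},e^{\lambda\theta_2(t)},e^{\lambda\theta_3(t)},0,\dots,0),$$
with $c$ chosen so that $q=n(0)\in\Delta$. Then $a_i'(n(t))=b_i(\theta(t))$ for $i\le3$.

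Consider a lap that starts at $|n|=r$. Throughout the lap, $n_i=\frac r3(1+O(\lambda))$ for $i\le3$. The lap therefore contributes $\frac{\lambda r}3(I(\gamma_0)+O(\lambda))$ to $\int\langle a',dn\rangle$, and it increases $|n|$ by $(e^{3\lambda}-1)r$. Summing over laps,
$$\int\langle a',dn\rangle\le\frac{2+\varepsilon}9+O(\lambda),\qquad\text{while}\qquad\langle a'(q),q\rangle=\frac13+O(\lambda).$$
The recalls are continuous on this face away from $0$, so the path can be approximated by staircases. The original, calibrated component contributes nothing to $\langle a(q),q\rangle-A$. Hence $\rho\ge\alpha'(1-\varepsilon)/9-O(\lambda)$, which gives item 4. ∎

### C.3 An isoperimetric inequality

From now on, implied constants are absolute unless marked otherwise.

**Lemma 2.** *Let a simple loop of period $\tau$ bound $\Omega$, and let $\psi\in C_c^\infty(\Pi)$. Then $\pm\int_\Omega\psi\le\tau J(\psi)/3$, with the upper sign for counterclockwise loops.*

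*Proof.* For a bounded nonempty set $E$, put $P^\pm(E)=\sum_k\sup_E(\pm\xi_k)$. Both quantities are nonnegative and monotone in $E$.

We first show that
$$\operatorname{area}(E)\le P^+(E)P^-(E)/3.\tag{3}$$
Use the coordinates $t_k=\sup_E\xi_k-\xi_k$, which sum to $P^+$. The set $E$ lies in the triangle $\{t\ge0\}$, of area $(P^+)^2/2$. It misses the three corners $\{t_k>w_k\}$, where $w_k=\sup_Et_k$.

The closure of $E$ touches every side of the triangle, so $w_j+w_k\ge P^+$ for $j\neq k$, and the corners are disjoint. Their side lengths $P^+-w_k$ sum to $2P^+-P^-$. By Cauchy–Schwarz,
$$\operatorname{area}(E)\le\frac{(P^+)^2}2-\frac{(2P^+-P^-)^2}6=\frac{P^+P^-}3-\frac{(P^+-P^-)^2}6 .$$

Next, a piecewise smooth counterclockwise Jordan curve bounding $E$ satisfies
$$\oint\max(0,-du,-dv)\ge P^-(E),\qquad\oint\max(0,du,dv)\ge P^+(E).\tag{4}$$
Indeed, the curve visits maximizers $z_1,z_2,z_3$ of $-v$, $u$ and $v-u$ in this cyclic order. Bound the first integrand below by $0$, $-du$ and $-dv$ on the arcs $z_1z_2$, $z_2z_3$ and $z_3z_1$, respectively. The total is $u(z_2)-u(z_3)+v(z_3)-v(z_1)=P^-(E)$. Applying this to $-E$ gives the second inequality.

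Now suppose that the loop is counterclockwise. Along a staircase, $d\theta_3=\max(0,-du,-dv)$, so $\tau\ge P^-(\Omega)$. For a regular value $t>0$ of $\psi$, let $E$ range over the components of $\{\psi>t\}$. The coarea formula, with (4) applied to their outer boundaries, gives $J(\psi)\ge\int_0^\infty\sum_EP^+(E)\,dt$. By (3) and monotonicity,
$$\int_\Omega\psi\le\int_0^\infty\sum_E\operatorname{area}(E\cap\Omega)\,dt\le\frac{P^-(\Omega)}3\int_0^\infty\sum_EP^+(E)\,dt\le\frac{\tau J(\psi)}3 .$$
For a clockwise loop, use $\{\psi<-t\}$ and exchange $P^+$ and $P^-$. ∎

**Lemma 3.** *For every $\eta>0$ there is $K_0$ with the following property. If a smooth field satisfies $|S-S_0|\le K_0^{-3}$ and $|\partial_1\partial_2S|\le K_0^{-3}$ on $B(0,K_0)$, for a constant $S_0$, then every loop in $B(0,2)$ has $I\ge(S_0-\frac19-\eta)\tau$.*

*Proof.* A loop is a closed walk in a finite directed plane graph, so it decomposes into simple loops. Since $I$ and $\tau$ are additive, we may assume that it is simple.

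The densities of the field are $m_1=\partial_2\partial_3b_1$, $m_2=\partial_3\partial_1b_2$ and $m_3=\partial_1\partial_2b_3$. Substitution gives
$$\partial_1\omega=m_2-m_3+\partial_1\partial_2S,\qquad\partial_2\omega=m_3-m_1-\partial_1\partial_2S .$$
On $B=B(0,K_0)$ we therefore have $\int_B|\nabla\omega|=O(1)$. Also $\int_B|\omega|=O(K_0)$, because $b_1$ and $b_2$ are bounded and monotone in each coordinate direction. The planar Sobolev–Poincaré inequality $\|\omega-\operatorname{mean}_B\omega\|_{L^2(B)}=O(\|\nabla\omega\|_{L^1(B)})$ is scale invariant. It yields $\|\omega\|_{L^2(B)}=O(1)$.

Choose a smooth logarithmic cutoff $0\le\chi\le1$, supported in $B$ and equal to 1 on $B(0,2)$, with $\|\nabla\chi\|_2^2=O(1/\ln K_0)$. Put
$$j(x,y)=\max(0,-x,y)+(x-y)/3 .$$
The linear part integrates to zero on gradients of compactly supported functions, so $J(\chi\omega)=\int j(\nabla(\chi\omega))$. The function $j$ is positively homogeneous and Lipschitz, and
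$$j(m_2-m_3,\ m_3-m_1)=\tfrac13(m_1+m_2+m_3)-\min_im_i .$$
The total mass of the field is at most 1, so
$$J(\chi\omega)\le\frac13+O(K_0^{-1})+O\big(\|\omega\|_{L^2(B)}\|\nabla\chi\|_2\big)=\frac13+O\big((\ln K_0)^{-1/2}\big).$$
Now apply (2), and Lemma 2 with $\psi=\chi\omega$. ∎

### C.4 Induction on scales

Fix a small $\kappa>0$ and a measure $\nu$ on $\Pi$ of mass at most 3. A point $\theta$ is *light* if $\nu(B(\theta,4\kappa^2))\le\kappa$. An arc is *light* if all its points are. An arc is a *near-loop* if its endpoints are within $18\kappa^2$ in $\Pi$. Two such endpoints can be joined, in either direction, by a staircase of length at most $36\kappa^2$, which we call a *connector*.

**Lemma 4.** *Every staircase is a concatenation of $O(1/\kappa)$ light arcs and near-loops.*

*Proof.* Take a maximal set of non-light points at pairwise distances greater than $8\kappa^2$. It has at most $3/\kappa$ elements. The interiors of the balls of radius $9\kappa^2$ around them cover all non-light points.

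Follow the staircase until it first meets one of these balls. Cut there, and cut again at its last visit to that ball. Repeat on the rest of the staircase with the remaining balls. ∎

**Lemma 5.** *Consider a field with $\nu_1+\nu_2+\nu_3\le\nu$. Let $\beta$ be a staircase of length at most $\kappa^2$ that starts at a light point $\theta^0$. Suppose that $|S-S_0|\le\kappa$ on $B(\theta^0,4\kappa^2)$. Then $|I(\beta+h)-I(\beta)|=O(\kappa^3)$ whenever $\|h\|\le\kappa^3$.*

*Proof.* Take $\theta^0=0$ and $B=B(0,4\kappa^2)$. Delete the mass in $B$. This changes $S$ by at most $\kappa$, and each of the two integrals by at most $\kappa^3$.

Assign each remaining tie point $\zeta$ the type $k=\arg\max_j\zeta_j$. Since $\|\zeta\|>4\kappa^2$, class $k$ never wins for $\theta\in B$, so the winner depends only on $\xi_k$. Hence, on $B$,
$$\langle b,d\theta\rangle=\sum_k\big(F_k(\xi_k)\,d\xi_k+H_k(\xi_k)\,d\theta_{k+2}\big),\qquad S=\sum_kH_k(\xi_k).$$
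Here $F_k$ and $H_k$ are the contributions of type $k$ to $b_{k+1}$ and to $S$. Both take values in $[0,1]$.

Let $|x|,|y|\le\kappa^2$ and $|d|\le\kappa^3$. Comparing $S$ at the points with $(\xi_1,\xi_2)=(x+d,y)$ and $(x,y+d)$ gives
$$\big|[H_1(x+d)-H_1(x)]-[H_2(y+d)-H_2(y)]\big|\le4\kappa .$$
The average of the second bracket over $y\in[0,\kappa^2]$ has absolute value at most $|d|/\kappa^2\le\kappa$. So $|H_1(x+d)-H_1(x)|\le5\kappa$, and likewise for $H_2$ and $H_3$. Translation by $h$ therefore changes the $H$-terms by $O(\kappa\operatorname{len}\beta)$.

Each $F$-term is the increment of a 1-Lipschitz function of $\xi_k$ between the endpoints of the path. It changes by $O(\|h\|)$. ∎

**Lemma 6.** *For every $\eta\in(0,1)$ there are $\epsilon,K>0$ with the following property. If a field satisfies $|S-S_0|\le\epsilon$ on $B(\theta^0,Kr)$, with $S_0\in[0,1]$, then every loop through $\theta^0$ of diameter at most $r$ in $\Pi$ has $I\ge(S_0-\frac19-\eta)\tau$.*

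*Proof.* By the argument of Lemma 1(a), $I(\gamma+h)\to I(\gamma)$ as $h\to0$. So it suffices to prove the lemma for smooth fields, and then increase $K$ by one.

Take $K_0\ge2$ from Lemma 3 for $\eta/2$, and put $K=K_0+1$. Let $\kappa$ be a sufficiently small multiple of $\eta$. Let $\epsilon$ be a sufficiently small multiple of $\kappa^6K_0^{-3}$. Define the additive functional
$$D(\gamma)=\left(S_0-\tfrac19-\eta\right)\frac{\operatorname{len}\gamma}3-I(\gamma).$$
Call a loop *bad* if $D>0$ and the hypothesis holds at one of its points, with $r$ equal to its diameter.

A smooth field is Lipschitz, so a loop of diameter $r$ that satisfies the hypothesis has $I\ge(S_0-\epsilon-O_b(r))\tau$. The diameters of bad loops are therefore bounded away from zero. It suffices to show that every bad loop yields a bad loop of at most half its diameter.

*Step 1: remove the near-loops.* Translate and rescale so that the bad loop $\gamma$ has diameter 1 and $\theta^0=0$. Cut $\gamma$ whenever it reaches distance $1/8$ from the previous cut. This produces $N\ge2$ arcs, each of diameter at most $1/4$. Split each arc by Lemma 4, with $\nu=\nu_1+\nu_2+\nu_3$.

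Close each near-loop with a connector. The resulting loops have diameter at most $1/2$ and meet $\gamma$. They satisfy the hypothesis because $K\ge2$. Suppose, for a contradiction, that none of them is bad.

Let $\gamma'\subset B(0,2)$ be the loop obtained from $\gamma$ by replacing each near-loop with a connector. There are $O(N/\kappa)$ connectors, each of length $O(\kappa^2)$. Hence
$$D(\gamma)\le D(\gamma')+O(N\kappa).$$
The loop $\gamma'$ still visits the original cut points in order, so $\operatorname{len}\gamma'\ge(N-1)/8\ge N/16$.

*Step 2: smooth what remains.* Cut the light arcs of $\gamma'$ into pieces of length at most $\kappa^2$. This takes $O(\kappa^{-2}\operatorname{len}\gamma'+N/\kappa)$ pieces. Use Lemma 5 on these pieces, and the trivial bound on the connectors. We obtain
$$|I(\gamma'+h)-I(\gamma')|=O(\kappa\operatorname{len}\gamma')\qquad(\|h\|\le\kappa^3).$$

Average over $h$ using a fixed smooth kernel, scaled to radius $\kappa^3$. On $B(0,K_0)$, the averaged field satisfies $|S-S_0|\le\epsilon$ and $|\partial_1\partial_2S|=O(\epsilon\kappa^{-6})$. So Lemma 3 applies to it, and gives
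$$D(\gamma')\le(-\eta/6+O(\kappa))\operatorname{len}\gamma' .$$
With Step 1, we get $D(\gamma)\le(-\eta/6+O(\kappa))\operatorname{len}\gamma'<0$. This contradicts the badness of $\gamma$. ∎

### C.5 Proof of Theorem 5

Theorem 4 with $\alpha\to1$ gives the lower bound. For the upper bound, fix $\eta\in(0,1)$ and take $\epsilon$ and $K$ from Lemma 6. We choose $r$, then $\kappa$, and then $\Gamma$ sufficiently small.

For a staircase $\beta$, let $X(\beta)$ be the increment of $V$ along $\beta$ minus $A(\beta)$. Let $\gamma$ be any staircase from $0$ to $q\in\Delta$. By Lemma 1(b),
$$V(q)-A(\gamma)\le3\eta+X(\gamma\vee\eta\mathbf 1).$$
Along $\gamma\vee\eta\mathbf 1$, the quantity $|n|$ is at most 3 and increases by at most 1.

In the coordinates $\theta=\ln n$, this path has length at most $3\ln(1/\eta)$. From now on, lengths and translations refer to these coordinates. Cut the path into $O_\eta(1/r)$ arcs of length at most $r$. Split each by Lemma 4 with $\nu=\mu_1+\mu_2+\mu_3$, where $\mu_i$ now denotes the law of the tie point under class $i$.

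**Freezing the prior.** At a point $\theta^0=\ln n^0$ of the path, consider the field $\nu_i=(n^0_i/|n^0|)\mu_i$, and put $S_0=V(n^0)/|n^0|$. For $d\le1$, the normalized vector $e^\theta/|e^\theta|$ varies by $O(d)$ on $B(\theta^0,d)$. Hence
$$|S-S_0|\le\Gamma+O(d)\quad\text{on }B(\theta^0,d).\tag{5}$$
Since $dn_i=n_i\,d\theta_i$, any staircase $\beta$ within $\ell_\infty$ distance $d$ of $\theta^0$ in $\mathbb R^3$ satisfies
$$A(\beta)=|n^0|\big(I(\beta)+O(d\operatorname{len}\beta)\big).\tag{6}$$

**Near-loops.** Freeze the prior at the start of a near-loop, and close the near-loop with a connector. This changes $X$ and the increment of $|n|$ by $O(\kappa^2)$. The resulting loop has length at most $2r$ and runs from $n^0$ to $e^\tau n^0$. By (5), Lemma 6 applies to it when $r$ and $\Gamma$ are small. Together with (6), this gives
$$X=|n^0|\big[(e^\tau-1)S_0-I+O(r\tau)\big]\le\left(\tfrac19+2\eta\right)(e^\tau-1)|n^0| .$$
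The factor $(e^\tau-1)|n^0|$ is the increment of $|n|$. There are $O_{\eta,r}(1/\kappa)$ near-loops, so together they contribute at most $\frac19+2\eta+O_{\eta,r}(\kappa)$.

**Light arcs.** Cut these into $O_{\eta,r}(\kappa^{-2})$ pieces $\beta$ of length at most $\kappa^2$. By (5), (6) and Lemma 5,
$$X(\beta)=X(\beta+h)+O(\kappa^3)\qquad\text{for all }h\in[0,\kappa^3]^3 .$$
Writing $\partial_iV$ for the right partial derivative in $n_i$, we have
$$X(\beta+h)=\int_\beta\sum_ie^{\theta_i+h_i}\,(\partial_iV-a_i)(e^{\theta+h})\,d\theta_i .$$
By Lemma 1(c), the average of the $i$-th integrand over $h_i\in[0,\kappa^3]$ is $O(\kappa^{-3}\sqrt\Gamma)$. Averaging over $h$ therefore gives
$$X(\beta)=O\big(\kappa^3+\kappa^{-3}\sqrt\Gamma\,\operatorname{len}\beta\big).$$

**Conclusion.** Adding all contributions and taking the supremum over $\gamma$,
$$\rho\le\frac19+5\eta+O_{\eta,r}\big(\kappa+\kappa^{-3}\sqrt\Gamma\big).$$
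None of the constants depends on the classifier or on the class-conditional distributions. Let $\Gamma\to0$, then $\kappa\to0$, and finally $\eta\to0$. ∎
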